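# Limits of componentwise scale adaptation for MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single component adaptive Metropolis (SCAM) algorithm updates the coordinates in a fixed order and learns a proposal scale for each of them. It is ergodic under mild conditions, and in numerical tests it performs like a well tuned single component sampler. We ask how much such tuning can achieve in high dimensions.

We answer this for the uniform distribution on a $d$-dimensional ball, where rotating the sampling directions changes nothing. Let the Gaussian proposals have a common standard deviation $\gamma$, in units of the marginal standard deviation, and put $a=\min(\gamma^2,1/\gamma)$. We prove that the warm start mixing time and the largest integrated autocorrelation time are both of order $ad^2+1/a$ sweeps, for every $\gamma>0$. SCAM converges to a scale of order one, which gives $d^2$ sweeps. Up to a constant, no scale between $1/d$ and $d^2$ is slower. The best scales give $d$ sweeps, and their acceptance ratios tend to one or to zero. No choice of unequal scales mixes in fewer than a constant times $d$ sweeps, whereas random scan needs a bounded number. The slow function is nonlinear: at the scale of SCAM, every linear function has a bounded autocorrelation time.

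**Keywords:** adaptive Markov chain Monte Carlo, Metropolis-within-Gibbs, optimal scaling, systematic scan, lower bounds.

**Mathematics Subject Classification:** 65C05, 65C40, 60J22

## 1 Introduction

Haario, Saksman and Tamminen [6] introduced the SCAM algorithm for high dimensional targets that are roughly unimodal. The algorithm sweeps through the coordinates in a fixed order, and the proposal variance of each coordinate is proportional to its empirical variance. For correlated targets they recommend rotating the sampling directions to the principal axes during the burn-in. They prove a law of large numbers, and they observe that for an uncorrelated Gaussian target the efficiency of a well tuned sweep does not depend on the dimension.

It is natural to hope that the law of large numbers can be strengthened to a similar efficiency guarantee for convex, uncorrelated targets, perhaps with a better rule for the scales. We show that this is impossible, and we determine the loss on the simplest such target.

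### 1.1 Choice of the scale

The usual rules tune one update at a time. One matches the variance of the target [5, 6], aims at an acceptance ratio near 0.44 [5, 17], or maximizes the expected squared jump [15]. Optimal scaling of partial updates is studied in [13], with the updated components drawn at random. The ergodicity of adaptive single component methods is developed further in [12], also for random scans. These results do not describe how the scale interacts with a fixed order of updates.

### 1.2 Order of the components

A fixed order can be much slower than a random one [7, 18]. In terms of spectral gaps the loss is at most of order $d^2$ [3, 10], and the Gibbs sampler on a discrete pyramid attains this bound [10]. Sun and Ye [19] found the same factor for cyclic coordinate descent on a quadratic function, which describes the mean of a Gaussian Gibbs sampler. In numerical analysis it is also known that under-relaxation can improve the worst case bounds for cyclic sweeps [14].

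These are the closest results that we know. Their sampling examples use exact conditional draws, so there is no proposal scale to adapt. The Gaussian example also disappears after the rotation recommended in [6]. On general convex bodies, the spectral gap bounds of Kook and Vempala [9] concern exact draws in random order.

### 1.3 Purpose of the paper

We determine, up to absolute constants and for every common proposal scale, the efficiency of the fixed order Metropolis sweep on a Euclidean ball. This target satisfies the assumptions of [6, Theorem 1], and no rotation can help.

Over the whole range of scales between $d^{-1/2}$ and $d$, the order of the mixing time is *proportional* to the expected squared jump of an update. The usual rules therefore select the slowest scale in that range. Retuning gains a factor of order $d$, and no more. Randomizing the order gains a factor of order $d^2$.

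Sec. 2 fixes the notation. Sec. 3 gives the results for fixed scales and Sec. 4 those for adaptive algorithms. The proofs are in the appendices.

## 2 Single component Metropolis algorithm on a ball

### 2.1 The target and the algorithm

Let $d\ge2$ and let $\pi$ be the uniform distribution on
$$B=\{x\in\mathbb R^d:\ |x|^2\le d+2\}.$$
It has mean zero and covariance $I$. Given scales $\gamma_1,\dots,\gamma_d>0$, coordinate $j$ is updated as follows.

1. Draw $z\sim N(x_j,\gamma_j^2)$.
2. Replace $x_j$ by $z$ if the resulting point lies in $B$. Otherwise keep $x_j$.

Call this kernel $P_j$. A *sweep* is $P=P_1P_2\cdots P_d$, and $X_t$ is the state after $t$ sweeps.

After an initial period with arbitrary positive variances, SCAM uses in sweep $t+1$ the variances
$$\gamma_{t,j}^2=s\,\mathrm{Var}(X_{0,j},\dots,X_{t,j})+s\varepsilon,\tag{1}$$
where Var is the empirical variance. We take $s=2.4$ as in [6], and $0<\varepsilon\le1$. Any other fixed $s$ changes only the constants.

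### 2.2 Measures of efficiency

Norms and inner products are those of $L^2(\pi)$, and $L_0^2$ is the subspace of functions with mean zero. For $f\in L^2_0$ put
$$v(f)=\|f\|^2+2\sum_{t\ge1}\langle f,P^tf\rangle,\qquad \tau(f)=v(f)/\|f\|^2 .$$
These are the asymptotic variance and the integrated autocorrelation time, normalized as in [6]. We use three measures, all counted in sweeps:
$$\tau_{\max}=\sup_{0\ne f\in L_0^2}\tau(f),\qquad t_{\rm rel}=\big(1-\|P\|_{L_0^2\to L_0^2}\big)^{-1},$$
$$t_{\rm mix}=\min\Big\{n:\ \|\mu P^n-\pi\|_{TV}\le\tfrac1{20}\ \text{ for all probability measures }\mu\le2\pi\Big\}.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. By the Cauchy–Schwarz inequality,
$$t_{\rm mix}\le Ct_{\rm rel},\qquad \tau_{\max}\le2t_{\rm rel}.\tag{2}$$

### 2.3 Rotating the proposal distribution

The target is invariant under rotations. Changing the orthonormal basis of sampling directions, or their fixed order, therefore gives the same chain in rotated coordinates. All the results below hold in every such basis. A basis that is learned during the burn-in and then frozen, as in [6], is covered by conditioning on the burn-in.

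## 3 Efficiency for fixed scales

Write $a(\gamma)=\min(\gamma^2,1/\gamma)\le 1$. The expected squared jump of one stationary update is of order $a(\gamma)$, see (9) below.

**Theorem 1** *Let $d\ge2$, let all the scales equal $\gamma>0$, and put $a=a(\gamma)$. Then*
$$t_{\rm mix}\asymp t_{\rm rel}\asymp\tau_{\max}\asymp ad^2+\frac1a .$$
*There is $f\in L_0^2$ with $|f|\le1$ and $v(f)\ge c(ad^2+1/a)$. The same statements hold with $a=1$ for the fixed order Gibbs sampler.*

In particular, Metropolis updates of size $d^{-1/2}$ mix faster than exact conditional draws, by a factor of order $d$. Unequal scales cannot improve on this.

**Theorem 2** *For arbitrary scales put $a_j=a(\gamma_j)$ and $A=d^{-1}\sum_j1/a_j$. Then*
$$t_{\rm mix}\ge c\Big(\frac{d^2}A+\max_j\frac1{a_j}\Big)\ge cd .$$

The next result shows that the term $ad^2$ is invisible to linear functions and is caused by the fixed order.

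**Theorem 3** *Let all the scales equal $\gamma$, and put $a=a(\gamma)$.*

*(i) Every nonzero linear function $f$ has $\tau(f)\le C/a$.*

*(ii) If $P$ is replaced by $d$ updates of independently and uniformly chosen coordinates, then $t_{\rm mix}$, $t_{\rm rel}$ and $\tau_{\max}$ are at most $C/a$.*

Table 1: Order of magnitude of $t_{\rm mix}$ and $\tau_{\max}$ on the ball.

| Method | Scale $\gamma$ | Sweeps |
|---|---|---|
| Limit of SCAM | $\asymp1$ | $d^2$ |
| Gibbs sampler, fixed order | none | $d^2$ |
| Short steps, fixed order | $d^{-1/2}$ | $d$ |
| Long steps, fixed order | $d$ | $d$ |
| Random scan | $\asymp1$ | $1$ |

The following informal picture guides the proofs. An update of $x_j$ conserves the sum of $x_j^2$ and the slack $d+2-|x|^2$. The slack thus acts like the demon of Creutz [2], carrying energy from each coordinate to the next one in the scan. A long wave in the sequence $(x_j^2)$ travels around the cycle of coordinates, and it decays only by diffusion. With efficient updates the demon unloads its energy at once, so the diffusion is slow. With inefficient updates it carries the energy further, and the wave decays sooner.

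## 4 Consequences for adaptation

### 4.1 Acceptance ratio and squared jump

The stationary acceptance ratio $\alpha$ of an update with scale $\gamma$ satisfies
$$\alpha\le C/\gamma,\qquad 1-\alpha\le C\gamma.\tag{3}$$
Prescribing any fixed acceptance ratio in $(0,1)$ therefore gives a scale of order one, with constants depending on that ratio. So does maximizing the expected squared jump of an update. By Theorem 1 these choices need order $d^2$ sweeps, while every $\gamma\in[1/d,d^2]$ needs at most $Cd^2$. At the optimal scales $d^{-1/2}$ and $d$, the acceptance ratio tends to one and to zero, respectively.

### 4.2 Continued adaptation

The lower bounds also apply to the non-Markovian algorithms themselves, however long they have adapted. Let $\mathcal F_t$ be the history up to sweep $t$. An adaptive algorithm uses an $\mathcal F_t$-measurable vector of scales $\gamma_t$ in sweep $t+1$.

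**Theorem 4** *Fix $d\ge2$ and a starting point in $B$.*

*(i) For SCAM, every scale converges almost surely to $\gamma_*=\sqrt{s(1+\varepsilon)}$. For every bounded $f\in L^2_0$,*
$$n^{-1/2}\sum_{t=1}^nf(X_t)\Longrightarrow N(0,v_*(f)),\qquad v_*(f)\le Cd^2\|f\|^2 .$$
*For some such $f$ with $|f|\le1$ one has $v_*(f)\ge cd^2$.*

*(ii) Consider any rule for which $\gamma_t$ stays in a fixed compact subset of $(0,\infty)^d$ and $\gamma_{t+1}-\gamma_t\to0$ in probability. For all $n\le cd$,*
$$\liminf_{t\to\infty}\ \mathbb E\,\big\|\mathrm{Law}(X_{t+n}\mid\mathcal F_t)-\pi\big\|_{TV}\ge\tfrac1{15}.$$
*For SCAM this holds for all $n\le cd^2$.*

The compact set in (ii) may depend on $d$, and $c$ does not depend on it.

## 5 Discussion

On the ball, SCAM learns exactly what it is designed to learn. The loss arises because the efficiency of a sweep is not an increasing function of the efficiency of its updates. By Theorem 3(i), the autocorrelation times of the coordinates, which are the diagnostic used in [6], do not reveal the loss. For the same reason the usual scale remains a good choice when only posterior means are wanted.

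The results concern one family of targets. They give a lower bound for every class that contains the ball, but we have not determined the worst case over all convex bodies. Theorem 4 concerns the limit $t\to\infty$ at fixed $d$, and does not describe the initial phase of the adaptation. Block updates, non-orthogonal directions and changing scan orders lie outside the lower bounds. Theorem 3(ii) shows that randomizing the order removes the obstruction on this target.

## 6 Appendix A: Proof of the lower bounds

### 6.1 Estimates on a chord

Put
$$S(x)=d+2-|x|^2,\qquad R_j(x)=\big(S(x)+x_j^2\big)^{1/2}.$$
Given the other coordinates, $x_j$ is uniform on the chord $[-R_j,R_j]$.

Let $Z$ be standard normal in $\mathbb R^{d+2}$. The first $d$ coordinates of $\sqrt{d+2}\,Z/|Z|$ have law $\pi$. Hence $R_j^2$ has the law of $(d+2)(Z_1^2+Z_2^2+Z_3^2)/|Z|^2$. Independence of $|Z|$ and $Z/|Z|$ gives
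$$\pi(R_j^p)\le C\quad(-1\le p\le6),\qquad \pi(x_1^4)=3\pi(x_1^2x_2^2)=\frac{3(d+2)}{d+4}.\tag{4}$$

Let $\mathcal E_j(f,g)=\langle f,(I-P_j)g\rangle$ and $\mathcal E_j(f)=\mathcal E_j(f,f)$. Write $N_\gamma$ for the $N(0,\gamma^2)$ density. Then $|B|\,\mathcal E_j(f)$ is the integral, over all chords $J$ in direction $j$, of
$$\mathcal E_J(f)=\frac12\int_J\int_J(f(y)-f(z))^2N_{\gamma_j}(y-z)\,dy\,dz .$$
On a chord, $P_j$ is the sum of the integral operator with kernel $N_{\gamma_j}(y-z)$ and multiplication by the rejection probability. Both are self-adjoint and nonnegative. Thus $0\le P_j\le I$, and
$$\mathcal E_j(f)\le\|f\|^2-\|P_jf\|^2\le\|f\|^2.\tag{5}$$
Let $\|g\|_{-1,j}$ be the least $K\in[0,\infty]$ such that $|\langle f,g\rangle|\le K\mathcal E_j(f)^{1/2}$ for all $f\in L^2(\pi)$.

**Lemma 5** *Let $w$ and $G$ be absolutely continuous on almost every chord in direction $j$, and let $w$ vanish at both ends of these chords. Then*
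$$\|\partial_jw\|_{-1,j}^2\le\frac C{a_j}\,\pi\Big[(1+R_j^{-1})\big(w^2+(\partial_jw)^2\big)\Big],\tag{6}$$
$$\mathcal E_j(G)\le Ca_j\,\pi\big[R_jG^2+(\partial_jG)^2\big].\tag{7}$$
*For the Gibbs update, (5)–(7) hold with $a_j=1$.*

*Proof.* Drop the index $j$ and fix a chord $J$ of length $2R$. Put $\ell=\min(\gamma,1)$, so that $\gamma/\ell^3=1/a$. Divide $J$ into $m=\lceil4R/\ell\rceil$ intervals $J_i$ of equal length $h\le\ell/2$. Let $\bar f_i$ be the average of $f$ on $J_i$, and $z_i$ the right end of $J_i$. Summation by parts gives
$$\int_Jfw'=\sum_i\int_{J_i}(f-\bar f_i)w'+\sum_{i<m}(\bar f_i-\bar f_{i+1})w(z_i).$$
Since $N_\gamma\ge c/\gamma$ on $[-\ell,\ell]$,
$$\sum_i\int_{J_i}(f-\bar f_i)^2\le\frac{C\gamma}h\mathcal E_J(f),\qquad\sum_{i<m}(\bar f_i-\bar f_{i+1})^2\le\frac{C\gamma}{h^2}\mathcal E_J(f).$$
Also $\sum_iw(z_i)^2\le2h^{-1}\int_J w^2+2h\int_J w'^2$.

If $m=1$, the second sum is empty and $\gamma/h\le1/(aR)$. If $m\ge2$, then $h\ge\ell/4$, so $\gamma/h\le\gamma/h^3\le64/a$. In both cases
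$$\Big(\int_Jfw'\Big)^2\le\frac Ca(1+R^{-1})\,\mathcal E_J(f)\int_J(w^2+w'^2).$$
The Cauchy–Schwarz inequality over the chords proves (6).

For (7) with $\gamma\le1$, use $(G(y)-G(z))^2\le|y-z|\,\big|\int_y^zG'^2\big|$ to get $\mathcal E_J(G)\le\gamma^2\int_J G'^2$. For $\gamma\ge1$, use $N_\gamma\le1/\gamma$ to get $\mathcal E_J(G)\le2R\gamma^{-1}\int_J G^2$.

The Gibbs update is an orthogonal projection, with $\mathcal E_J(f)=\int_J(f-\bar f)^2$. Then (5) is clear, and (6) follows from $\int_Jw'=0$. Inequality (7) is immediate on chords with $R\ge1$, and follows from the Poincaré inequality on the others. □

We have $S-2x_j^2=\partial_j(x_jS)$ and $x_j=-\frac12\partial_jS$. Moreover $|x_j|\le R_j$ and $0\le S\le R_j^2$. So (4) and (6) give
$$\|S-2x_j^2\|_{-1,j}^2\le C/a_j,\qquad\|x_j\|_{-1,j}^2\le C/a_j.\tag{8}$$
From (7) and $1=\|x_j\|^2\le\|x_j\|_{-1,j}\,\mathcal E_j(x_j)^{1/2}$ we obtain
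$$\mathcal E_j(x_j)\asymp a_j.\tag{9}$$
The expected squared jump equals $2\mathcal E_j(x_j)$.

On a chord of length $2R$, the acceptance probability is at most $2R/\gamma$. A step of size $z$ from a uniform point is rejected with probability at most $|z|/(2R)$. Together with (4), this proves (3).

### 6.2 Products of updates

Part (i) of the next lemma is a time-inhomogeneous form of the Kipnis–Varadhan variance bound [8]. Its point is that each summand is measured only against the update that immediately precedes it. Part (ii) is analogous to Gao's union bound for projections [4].

**Lemma 6** *Let $Y_0\sim\pi$, and let $Y_k$ be obtained from $Y_{k-1}$ by the kernel $Q_k=P_{j(k)}$, $k=1,\dots,m$, where the indices $j(k)$ are deterministic. For real $g_k,f\in L^2(\pi)$:*

*(i)* $\ \mathbb E\big(\sum_kg_k(Y_k)\big)^2\le4\sum_k\|g_k\|_{-1,j(k)}^2$;

*(ii)* $\ \|f\|^2-\mathbb E[f(Y_0)f(Y_m)]\le2\sum_k\mathcal E_{j(k)}(f)$.

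*Proof.* (i) Put $u_m=g_m$ and $u_k=g_k+Q_{k+1}u_{k+1}$ for $k<m$. The second moment $V$ in question is
$$V=\sum_k\big(2\langle g_k,u_k\rangle-\|g_k\|^2\big)=\sum_k\big(\|u_k\|^2-\|u_k-g_k\|^2\big)=\|Q_1u_1\|^2+\sum_k\big(\|u_k\|^2-\|Q_ku_k\|^2\big).$$
By (5), the last expression is at least $\sum_k\mathcal E_{j(k)}(u_k)$. The first expression then gives
$$V\le2\Big(\sum_k\|g_k\|^2_{-1,j(k)}\Big)^{1/2}V^{1/2}.$$

(ii) Put $f_0=f$ and $f_k=Q_kf_{k-1}$. By self-adjointness, the left side of (ii) is
$$\delta=\langle f,f-f_m\rangle=\sum_k\mathcal E_{j(k)}(f,f_{k-1}).$$
By (5), $\sum_k\mathcal E_{j(k)}(f_{k-1})\le\|f\|^2-\|f_m\|^2\le2\delta$. The Cauchy–Schwarz inequality gives $\delta^2\le2\delta\sum_k\mathcal E_{j(k)}(f)$. □

From now on $j(k)\equiv k \pmod d$, so that $X_n=Y_{nd}$.

*Proof of Theorem 3(i).* A coordinate changes only once in a sweep. Hence
$$\sum_{t=1}^n\theta\cdot X_t=\sum_{k=1}^{nd}\theta_{j(k)}Y_{k,j(k)}.$$
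By Lemma 6(i) and (8), the second moment of this sum is at most $Cn|\theta|^2/a$. Divide by $n$ and let $n\to\infty$. The series defining $v$ converges absolutely by (17) below. □

### 6.3 A slowly varying function

We follow a Fourier mode whose phase advances with the scan, as in Wilson's treatment of the Rudvalis shuffle [20]. Because of the rejections the mode is not an eigenfunction, and Lemma 6(i) controls the error.

**Proposition 7** *For arbitrary scales there is $\varphi\in L_0^2$, with values in an interval of length one, such that*
$$\langle\varphi,P^n\varphi\rangle\ge\frac1{15}\qquad\text{for all }\ 0\le n\le c\Big(\frac{d^2}A+\max_j\frac1{a_j}\Big).$$
*It can be chosen among $d+1$ functions that do not depend on the scales.*

*Proof.* First let $\varphi=\Psi(x_j)-\frac12$, where $\Psi$ is the distribution function of $x_j$. Then $\|\varphi\|^2=1/12$. The density of $x_j$ is log-concave with variance one, so $\Psi'\le C$. Thus $\mathcal E_j(\varphi)\le Ca_j$ by (9), while $\mathcal E_i(\varphi)=0$ for $i\ne j$. Lemma 6(ii) gives the required inequality for $n\le c/a_j$.

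Since $A\ge1$ and $a_j\le1$, this proves the proposition for $d$ below any absolute constant. It remains to find, for large $d$, a function that works for $n\le cd^2/A$.

Let $\zeta=\exp(2\pi\mathrm i/(d+2))$, so that $\zeta^{-d}=\zeta^2$ and $|\zeta-1|\le C/d$. Define
$$F(x)=\sum_{j=1}^d\zeta^j(x_j^2-1),\qquad\Phi(x)=F(x)+\zeta\,(S(x)-2).$$
By (4),
$$\|F\|^2=\frac{2d(d+2)}{d+4}-\frac2{d+4}\Big|\sum_{j=1}^d\zeta^j\Big|^2\le2d.\tag{10}$$

Run the chain in stationarity. Put $b_k=S(Y_k)-2$ for $k\ge0$. Put $q_k=Y_{k,j(k)}^2-1$ for $k\ge1$, and $q_k=Y_{0,k+d}^2-1$ for $-d<k\le0$. Whether or not proposal $k$ is accepted,
$$q_k+b_k=q_{k-d}+b_{k-1}.$$
Therefore $W_k=\sum_{i=k-d+1}^k\zeta^iq_i+\zeta^{k+3}b_k$ satisfies
$$\begin{aligned}W_k-W_{k-1}&=\zeta^kq_k-\zeta^{k+2}(q_{k-d}+b_{k-1})+\zeta^{k+3}b_k\\&=(\zeta-1)\zeta^{k+2}(b_k-2q_k)+(\zeta-1)^2(2\zeta+1)\zeta^kq_k .\end{aligned}$$
At the end of a sweep, $W_{nd}=\zeta^{(n-1)d}\Phi(X_n)$. Summing the increments gives
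$$W_{nd}-W_0=(\zeta-1)\sum_{k=1}^{nd}\zeta^{k+2}(b_k-2q_k)+(\zeta-1)^2(2\zeta+1)\sum_{t=1}^n\zeta^{(t-1)d}F(X_t).$$

Here $b_k-2q_k$ is the function $S-2x_{j(k)}^2$ evaluated at $Y_k$. Apply Lemma 6(i) and (8) to the real and imaginary parts of the first sum. Apply the triangle inequality and (10) to the second. This yields
$$\frac1d\,\mathbb E\big(|\Phi(X_n)|-|\Phi(X_0)|\big)^2\le\frac1d\,\mathbb E|W_{nd}-W_0|^2\le C\frac{nA}{d^2}+C\frac{n^2}{d^4}.\tag{11}$$
The right side is at most $1/100$ when $n\le cd^2/A$.

Finally let $\varphi_0=\exp(-|\Phi|^2/(2d))$ and $\varphi=\varphi_0-\pi(\varphi_0)$. We have $|\sum_{j\le d}\zeta^j|\le2$ and $\pi(S)=2$. In the Gaussian representation of $\pi$, it follows that
$$\Phi=\frac{d+2}{|Z|^2}\sum_{j=1}^d\zeta^j(Z_j^2-1)+O_P(1).$$
By the Lindeberg theorem, the real and imaginary parts of $\Phi/\sqrt d$ converge to independent standard normal variables as $d\to\infty$. Hence $\varphi_0$ converges in law to the uniform distribution on $[0,1]$, and $\|\varphi\|^2\ge1/13$ for large $d$.

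The function $r\mapsto e^{-r^2/2}$ is 1-Lipschitz. So (11) gives, for $n\le cd^2/A$,
$$\langle\varphi,P^n\varphi\rangle=\|\varphi\|^2-\tfrac12\mathbb E(\varphi(X_n)-\varphi(X_0))^2\ge\tfrac1{13}-\tfrac1{200}>\tfrac1{15}.\qquad\square$$

*Proof of Theorem 2.* Start from $\mu=(1+\varphi)\pi\le2\pi$. The range of $\varphi$ has length at most one, so
$$\|\mu P^n-\pi\|_{TV}\ge\langle\varphi,P^n\varphi\rangle>\tfrac1{20}$$
for the values of $n$ in Proposition 7. The second inequality of the theorem follows from $\max_j1/a_j\ge A$ and $d^2/A+A\ge2d$. □

## 7 Appendix B: Proof of the upper bounds

In this appendix all the scales are equal, and $T=ad^2+1/a\ge2d$.

Following Kook and Vempala [9], we write a function as a divergence and assign one term to each coordinate. For a fixed order we must also control the partial sums of these terms. The splitting into harmonic polynomials and their complement is classical for the divergence equation on a ball, see [1].

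**Proposition 8** *Every $g\in L_0^2$ has a decomposition $g=g_1+\dots+g_d$ such that*
$$\sum_j\|g_j\|_{-1,j}^2\le\frac Ca\|g\|^2,\qquad\sum_j\mathcal E_j\Big(\sum_{i>j}g_i\Big)\le C(d+ad^2)\|g\|^2.\tag{12}$$

*Proof.* We construct $g_j=g_j^{(1)}+g_j^{(2)}+g_j^{(3)}$, and prove both bounds for each of the three families.

In each family $g_j^{(r)}=\partial_jw_j$. The function $w_j$ vanishes at the ends of every chord in direction $j$, it vanishes on all chords with $R_j<1/2$, and
$$\sum_j\big(\|w_j\|^2+\|\partial_jw_j\|^2\big)\le C\|g\|^2.\tag{13}$$
By (6), this implies the first bound in (12).

Put
$$\rho^2=d+\tfrac74,\qquad B'=\{|x|\le\rho\}=\{S\ge\tfrac14\},\qquad\sigma=(\rho^2-|x|^2)_+ .$$
Every chord that meets $B'$ has $R_j\ge1/2$.

*Step 1: moving away from the boundary.* For $x\in B\setminus B'$ we have
$$M(x):=\sum_jx_j^2\mathbf 1\{x_j^2\ge\tfrac12\}\ge d/2.$$
On this shell define $p_j=x_j^2\mathbf 1\{x_j^2\ge\frac12\}/M$, so that $\sum_jp_j=1$. Set $p_j=0$ on $B'$.

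On $\{p_j>0\}$ let $U_j$ replace $x_j$ by $\mathrm{sgn}(x_j)(x_j^2-\frac14)^{1/2}$. This map is injective, takes values in $\{\frac14\le S<\frac12\}$, and has Jacobian at least one. Let $k_j$ be the density of the image of the signed measure $p_jg\,dx$ under $U_j$. Put $g_j^{(1)}=p_jg-k_j$.

For every $y\in B$, omitting undefined terms,
$$\sum_jp_j(U_j^{-1}y)\le\frac2d\sum_j\big(y_j^2+\tfrac14\big)\le5.$$
The Cauchy–Schwarz inequality and a change of variables give
$$\Big\|\sum_j|k_j|\Big\|^2\le5\sum_j\pi(p_jg^2)\le5\|g\|^2.$$
Hence $\big\|\sum_j|g_j^{(1)}|\big\|\le C\|g\|$. This bounds $\sum_j\|g_j^{(1)}\|^2$, and the squared norm of every partial sum, by $C\|g\|^2$. By (5), the second sum in (12) is at most $Cd\|g\|^2$ for this family.

On each half of a chord, $g_j^{(1)}$ has integral zero. It is supported in $\{S<\frac12\}$, hence within distance one of the end of the chord. Its primitive $w_j$ therefore vanishes at both ends and satisfies $\|w_j\|\le\|g_j^{(1)}\|$. Only chords with $R_j^2\ge1/2$ occur. This proves (13).

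The remainder $g'=g-\sum_jg_j^{(1)}$ is supported in $B'$, has mean zero, and satisfies $\|g'\|\le C\|g\|$.

*Step 2: harmonic polynomials of low degree.* In Steps 2 and 3, functions are defined on $B'$ and extended by zero. Derivative tensors carry the Hilbert–Schmidt norm.

Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. Different degrees are orthogonal with respect to every radial weight, and $\partial_j$ maps $\mathcal H_l$ into $\mathcal H_{l-1}$. For $h,\tilde h\in\mathcal H_l$, polar coordinates and Green's formula give
$$\begin{gathered}\int_{B'}\sigma^ph\tilde h=m_p(l)\int_{B'}h\tilde h,\qquad m_p(l)=\frac{p!\,\rho^{2p}}{\prod_{i=1}^p(l+d/2+i)},\\ \int_{B'}|\nabla h|^2=\frac{l(2l+d)}{\rho^2}\int_{B'}h^2 .\end{gathered}\tag{14}$$
In particular, $m_p(l)\asymp1$ for $l\le d$ and $p\le5$.

Let $h_l$ be the orthogonal projection of $g'$ on $\mathcal H_l$ in $L^2(B')$. Then $h_0=0$. Define
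$$u=\sum_{l=1}^d\frac{h_l}{4l\,m_1(l)},\qquad w_j=-\sigma^2u_j,\qquad g_j^{(2)}=\partial_jw_j=4\sigma x_ju_j-\sigma^2u_{jj},$$
where subscripts on $u$ denote derivatives. Since $\Delta h_l=0$ and $x\cdot\nabla h_l=lh_l$,
$$g'':=\sum_jg_j^{(2)}=\sum_{l=1}^d\frac{\sigma h_l}{m_1(l)}.$$
By (14), $\|g''\|\le C\|g\|$, and $g'-g''$ is orthogonal to $\mathcal H_l$ for all $l\le d$.

Iterating (14) gives $\pi(\mathbf 1_{B'}\sigma^p|\nabla^ku|^2)\le C\sum_{l=1}^dl^{k-2}\|h_l\|^2$ for $1\le k\le3$ and $0\le p\le5$. Thus, for $0\le p\le5$,
$$\pi\big[\mathbf 1_{B'}\sigma^p(|\nabla u|^2+|\nabla^2u|^2)\big]\le C\|g\|^2,\qquad\pi\big[\mathbf 1_{B'}\sigma^p|\nabla^3u|^2\big]\le Cd\|g\|^2.\tag{15}$$

To verify (13), use on each chord of $B'$ the identity
$$\int((\chi\psi)')^2=\int(\chi^2\psi'^2-\chi\chi''\psi^2),$$
with $\chi=\sigma^2$ and $\psi=u_j$. Here $\chi''=8x_j^2-4\sigma\ge-4\sigma$, so
$$\|w_j\|^2+\|\partial_jw_j\|^2\le\pi\big[(\sigma^4+4\sigma^3)u_j^2+\sigma^4u_{jj}^2\big].$$
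Summing over $j$ and using (15) proves (13).

The partial sum
$$G_j=\sum_{i>j}g_i^{(2)}=4\sigma\sum_{i>j}x_iu_i-\sigma^2\sum_{i>j}u_{ii}$$
is Lipschitz on $B$ and vanishes outside $B'$. Inside $B'$,
$$\partial_jG_j=-8x_j\sum_{i>j}x_iu_i+4\sigma x_j\sum_{i>j}u_{ii}+4\sigma\sum_{i>j}x_iu_{ij}-\sigma^2\sum_{i>j}u_{iij}.$$
On $B'$ we have $|x|^2\le2d$ and $\sum_jR_j\le\sum_j(1+R_j^2)\le Cd(1+\sigma)$. The Cauchy–Schwarz inequality gives the pointwise bounds
$$\sum_jR_jG_j^2\le Cd^2(1+\sigma)\big(\sigma^2|\nabla u|^2+\sigma^4|\nabla^2u|^2\big),$$
$$\sum_j(\partial_jG_j)^2\le Cd^2\big(|\nabla u|^2+\sigma^2|\nabla^2u|^2\big)+Cd\,\sigma^4|\nabla^3u|^2 .$$
By (7) and (15), $\sum_j\mathcal E_j(G_j)\le Cad^2\|g\|^2$.

*Step 3: the remainder.* Write
$$g'-g''=\sum_{l>d}h_l+g^\perp,$$
where $g^\perp$ is orthogonal to all harmonic polynomials and $\|g^\perp\|\le C\|g\|$. We claim that there is a vector field $w\in H_0^1(B')^d$ with
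$$\operatorname{div}w=g'-g'',\qquad\|\nabla w\|\le C\|g\|.\tag{16}$$

For the harmonic part put $\psi=\sum_{l>d}h_l/(2l)$, and take the field $-\sigma\nabla\psi$. Its divergence is $\sum_{l>d}h_l$. Its derivative has norm at most $2\rho\|\nabla\psi\|+\|\sigma\nabla^2\psi\|$. By (14),
$$\rho^2\|\nabla\psi\|^2=\sum_{l>d}\frac{2l+d}{4l}\|h_l\|^2,\qquad\|\sigma\nabla^2\psi\|^2=\sum_{l>d}\frac{2(l-1)}l\|h_l\|^2 .$$
Both sums are at most $C\|g\|^2$. The same formulas show that the series for the field converges in $H_0^1$.

For $g^\perp$, recall that $\|\nabla^2\xi\|=\|\Delta\xi\|$ for $\xi\in H_0^2(B')$. Hence $\Delta H_0^2(B')$ is closed in $L^2(B')$. By Weyl's lemma its orthogonal complement consists of the square integrable harmonic functions, among which the harmonic polynomials are dense. So $g^\perp=\Delta\xi$ for some $\xi\in H_0^2(B')$. The field $w=-\sigma\nabla\psi+\nabla\xi$ satisfies (16).

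Put $g_j^{(3)}=\partial_jw_j$. Integrating $\operatorname{div}(x|w|^2)$ gives $d\|w\|\le2\rho\|\nabla w\|$, so (13) holds. For every index set $I$, two integrations by parts, first for smooth compactly supported fields, give
$$\Big\|\sum_{i\in I}\partial_iw_i\Big\|^2=\sum_{i,k\in I}\langle\partial_kw_i,\partial_iw_k\rangle\le\|\nabla w\|^2.$$
By (5) and (16), the second sum in (12) is at most $Cd\|g\|^2$ for this family. Adding the three families proves the proposition. □

*Proof of Theorem 1.* Let $g\in L_0^2$, and put $f_0=g$ and $f_j=P_jf_{j-1}$. Then $f_d=P^*g$, and (5) gives
$$D:=\sum_j\mathcal E_j(f_{j-1})\le\|g\|^2-\|P^*g\|^2.$$
We have $g=f_{i-1}+\sum_{j<i}(I-P_j)f_{j-1}$ for each $i$. Take the inner product with $g_i$ from Proposition 8, and sum over $i$:
$$\|g\|^2=\sum_i\langle f_{i-1},g_i\rangle+\sum_j\mathcal E_j\Big(f_{j-1},\sum_{i>j}g_i\Big)\le C\sqrt{DT}\,\|g\|.$$
Thus $D\ge c\|g\|^2/T$. Since $P$ and $P^*$ have the same norm,
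$$\|P\|^2_{L_0^2\to L_0^2}\le1-c/T.\tag{17}$$
With (2), this proves all the upper bounds. Theorem 2, with $A=1/a$, gives $t_{\rm mix}\ge cT$. Then (2) gives $t_{\rm rel}\ge cT$.

It remains to bound $v$ from below. By Proposition 7 there is an integer $n\ge cT$ such that $\langle\varphi,P^t\varphi\rangle\ge1/15$ for $0\le t<n$. Put
$$u=\sum_{t<n}P^t\varphi,\qquad f=(I-P)u=\varphi-P^n\varphi .$$
Then $|f|\le1$ and $\|u\|\ge\langle\varphi,u\rangle\ge n/15$. By (17),
$$v(f)=2\langle f,u\rangle-\|f\|^2=\|u\|^2-\|Pu\|^2\ge c\,n^2/T\ge cT.$$
Since $\|f\|\le1$, also $\tau(f)\ge cT$.

These arguments used only that each $P_j$ is reversible, changes only coordinate $j$, and satisfies (5)–(7). By Lemma 5 they apply to the Gibbs sampler with $a=1$. □

*Proof of Theorem 3(ii).* The first bound in (12) gives
$$\|g\|^2=\sum_j\langle g,g_j\rangle\le\Big(\frac Ca\sum_j\mathcal E_j(g)\Big)^{1/2}\|g\|.$$
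So the nonnegative operator $d^{-1}\sum_jP_j$ has norm at most $1-ca/d$ on $L_0^2$. Its $d$-th power has norm at most $e^{-ca}$. Now apply (2). □

## 8 Appendix C: Proof for the adaptive algorithms

Here $d$ is fixed, and the scales range over a compact set $\Gamma\subset(0,\infty)^d$. Write $P_\gamma$ for the sweep with scale vector $\gamma$. The constants $K<\infty$ and $\kappa<1$ may depend on $d$ and $\Gamma$.

**Lemma 9** *For all $x\in B$ and $\gamma,\gamma'\in\Gamma$,*
$$\|P_\gamma^n(x,\cdot)-\pi\|_{TV}\le K\kappa^n,\qquad\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|_{TV}\le K|\gamma-\gamma'|.\tag{18}$$

*Proof.* The second bound follows by coupling the Gaussian proposals one at a time.

For the first, note that $\sum_jR_j^2=dS+|x|^2\ge d+2$, so some $R_j(x)\ge1$. With probability bounded below, proposal $j$ of the first sweep lands in $[-\frac12,\frac12]$ and all the other proposals of that sweep are rejected. After this, $S\ge3/4$.

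Put $\delta=(2d)^{-1/2}$. If all the proposals of the second sweep lie in $[-\delta,\delta]$, they are all accepted. Hence $P_\gamma^2(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[-\delta,\delta]^d$. This Doeblin condition gives the claim. □

The same two sweeps work for uniform proposals whose half-width is the diameter of $B$. Thus the ball satisfies condition (\*) of [6], and with it all the assumptions of [6, Theorem 1].

*Proof of Theorem 4.* (i) We use the following result of Laitinen and Vihola [11, Theorem 9 and Lemmas 16 and 18]. Suppose that a family of $\pi$-invariant kernels satisfies (18), and that the adapted parameters satisfy $|\gamma_{t+1}-\gamma_t|\le K'/t$ for a constant $K'$. Then the strong law of large numbers holds for bounded functions. If in addition $\gamma_t$ converges almost surely to a constant, the central limit theorem holds for bounded functions, with the asymptotic variance of the limiting kernel.

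Since $B$ is bounded and $\varepsilon>0$, the scales (1) stay in a compact subset of $(0,\infty)^d$ and have increments $O(1/t)$. The strong law for $x_j$ and $x_j^2$ gives $\gamma_{t,j}\to\gamma_*$. The central limit theorem therefore holds with the asymptotic variance of the sweep at scale $\gamma_*$. As $a(\gamma_*)\asymp1$, Theorem 1 gives both bounds on $v_*$.

(ii) We freeze the adaptation over a finite window, as in [16]. Fix $n\le cd$ and an integer $m$. Given $\mathcal F_{t-m}$, couple the next $m+n$ sweeps with the Markov chain that keeps the scales $\gamma_{t-m}$. By (18), the coupling fails with probability at most
$$K\sum_{r=t-m}^{t+n}\mathbb E|\gamma_r-\gamma_{t-m}|,$$
which tends to zero as $t\to\infty$. After $m$ sweeps, the frozen chain is within $K\kappa^m$ of $\pi$.

Let $\varphi$ be the function of Proposition 7 for the scales $\gamma_{t-m}$. This is an $\mathcal F_{t-m}$-measurable choice among $d+1$ functions. It follows that
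$$\liminf_{t\to\infty}\mathbb E[\varphi(X_t)\varphi(X_{t+n})]\ge\tfrac1{15}-2K\kappa^m .$$
On the other hand, $|\varphi|\le1$, $\pi(\varphi)=0$, and the range of $\varphi$ has length at most one. Hence
$$\mathbb E[\varphi(X_t)\varphi(X_{t+n})]\le\mathbb E\big|\mathbb E[\varphi(X_{t+n})\mid\mathcal F_t]\big|\le\mathbb E\big\|\mathrm{Law}(X_{t+n}\mid\mathcal F_t)-\pi\big\|_{TV}.$$
Letting $m\to\infty$ proves the first claim. For SCAM, freeze the scales at their limit $\gamma_*$ instead. Proposition 7 then allows every $n\le cd^2$. □
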